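# Precomputed Routes for Every Convex Objective in Traffic Engineering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many routing options (fixed splittings of traffic over paths) must be installed for each pair of nodes in an undirected network when both the demand and the objective function are chosen later. The objective may be any non-decreasing convex link cost function of the utilisation. A routing has ratio $\alpha$ if it costs no more than the optimum once its loads are divided by $\alpha$. For networks with $W$ links of unit capacity, the worst-case number of options is $2^{(1+o(1))\log W/\log\alpha}$ when $(\log W)^{\omega(1)}\le\alpha\le W^{o(1/\log\log W)}$. Hence the number of options and the ratio can both be $2^{(1+o(1))\sqrt{\log_2 W}}$, and they cannot both be smaller. We prove a corresponding formula for integer capacities, which also holds for single-path routing. For splittable traffic and piecewise linear objectives with a bounded number of pieces and link classes, and polynomially bounded parameters, polylogarithmically many options give a polylogarithmic ratio.

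## 1 Introduction

A network operator wants short routes and lightly loaded links, and expresses the compromise between the two through an objective function. Alonso et al. [1] propose a convex link cost whose slope increases at a utilisation level chosen by the operator. They show that a large enough increase makes the optimum nearly respect this level whenever it can be respected. Fortz and Thorup [4] use a cost with more pieces. In [1], a change of demand or of objective calls for a new multi-commodity flow, and so possibly for new paths.

Installing paths is slow, while changing the rates on installed paths is fast. Semi-oblivious routing [8, 10] therefore fixes a few routes in advance and optimises only the rates. The existing guarantees are tied to particular objectives. A single routing has ratio $O(\log n)$ for maximum utilisation (Räcke [12]) or for a given $\ell_p$ norm (Englert and Räcke [3]). Ghaffari, Haeupler and Zuzic [5] obtain polylogarithmic guarantees under a bound on the number of hops; see [14] for improved exponents. Zuzic, Haeupler and Roeyskoe [13] show that a few sampled paths suffice for congestion and dilation. These results do not say what to install if the operator is to remain free to choose the objective.

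We answer this question for undirected networks with integer capacities. Let $n$ be the number of nodes and $W$ the total capacity, and put
$$T=\frac{\log W}{\log\alpha},\qquad K=\frac{\log\min(n,\sqrt W)}{\log\alpha}.$$
Suppose that $\alpha$ exceeds every power of $\log W$ and that $K\to\infty$. Up to a polylogarithmic factor, the worst-case number of options per pair that gives ratio $\alpha$ for all demands and all convex link costs is then $\binom{T}{K}^{1+o(1)}$ (Theorem 1). The lower bound uses one pair with a known demand. Thus ignorance of the whole demand matrix adds nothing to the leading term.

Two consequences concern small ratios. A polylogarithmic ratio for all objectives needs more than polylogarithmically many options, and with unrestricted capacities it needs more than polynomially many (Corollary 2). For splittable traffic and the objectives of [1], with a fixed number of link classes and polynomially bounded parameters, polylogarithmically many options do suffice (Corollary 3).

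The closest work on unknown objectives concerns a *known* instance. Goel and Meyerson [6] use majorisation to treat many objectives at once. Chakrabarty and Swamy [2] reduce symmetric norms to polynomially many rounded ones. Gupta, Moondra and Singh [7] study portfolios of solutions containing a good one for each norm, and show that a logarithmic ratio can require $d^{\Omega(1/\log\log d)}$ solutions in dimension $d$. We use majorisation and rounding in the same spirit, and our rounding is a version of the polygonal approximation of Lipschitz functions in [9]. The new steps are a reduction from majorisation to hop bounds, which lets the options be fixed before the demand, and a network that matches the resulting count, including the constant in the exponent.

Section 2 formulates the problem and Section 3 collects the tools. Section 4 proves the main theorem. Section 5 treats objectives with few breakpoints.

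## 2 Formulation of the routing problem

A *network* is a connected undirected graph $G=(N,E)$ with positive integer capacities $k_e$. We let $n$ and $W\ge2$ be upper bounds on $|N|$ and $\sum_e k_e$, and may assume $n\le W+1$. Logarithms are to base 2 unless marked otherwise. (The model in [1] is directed. Our upper bounds need undirected links.)

A *flow* $y$ assigns an amount $y_P\ge0$ to each simple path $P$ with distinct ends. Its *demand* $D(s,t)$ is the total amount on paths from $s$ to $t$. The *load* of a link is $Y_e=\sum_{P\ni e}y_P$ and its *utilisation* is $u(y,e)=Y_e/k_e$. Loads of a flow $x$ are written $X_e$. A flow is *single-path* if it uses at most one path for each pair.

A *link cost function* is a non-decreasing convex function $C:[0,\infty)\to[0,\infty)$ with $C(0)=0$. It defines the objective
$$f^C(y)=\sum_{e\in E}k_e\,C(u(y,e)).$$
The cost function of [1] is $C^{\ell,\lambda}(U)=U+(\lambda-1)(U-\ell)^+$, where $0<\ell<1<\lambda$.

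A *menu of size $q$* lists at most $q$ unit flows from $s$ to $t$, called *options*, for each pair $(s,t)$. A flow *follows* the menu if every pair uses a non-negative combination of its options. The menu is *$\alpha$-universal* if, for every flow $y$ and every link cost function $C$, some flow $x$ with the same demand follows the menu and satisfies
$$f^C(x/\alpha)\le f^C(y).\tag{1}$$
For $C(U)=U$, inequality (1) says that the total load grows by a factor of at most $\alpha$. For $C^{\ell,\lambda}$ it says that the cost of $x$ at level $\alpha\ell$ is at most $\alpha$ times the cost of $y$ at level $\ell$. We say that $x$ *$\alpha$-dominates* $y$ if (1) holds for all $C$ at once.

In a *path menu* the options are single paths. Universality of a path menu is defined in the same way, with both $x$ and $y$ required to be single-path.

Let $q(n,W,\alpha)$ be the least $q$ such that every network with parameters $n,W$ has an $\alpha$-universal menu of size $q$. Define $q_{\rm path}(n,W,\alpha)$ likewise for path menus.

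## 3 Preliminaries

We use one result from the theory of oblivious routing.

**Theorem A** ([5, Theorem 3.1]). *Let an undirected graph have at most $Z$ nodes and capacities in $[1/Z,Z]$, and let $1\le h\le Z$. For some $\rho=O(\log^7Z)$, every pair joined by a path of at most $h$ links can be given a unit flow $R(s,t)$ on simple paths of at most $\rho h$ links, with the following property. If a demand has a flow on paths of at most $h$ links with all utilisations at most $U$, then routing it by $R$ gives utilisations at most $\rho U$.*

The statement in [5] assumes capacities polynomial in the number of nodes. Attaching a long pendant path gives the form above.

The *profile* of a load vector $Y$ is the function
$$S_Y(z)=\max\Big\{\sum_e\theta_eY_e\ :\ 0\le\theta_e\le1,\ \sum_e\theta_ek_e\le z\Big\},\qquad z\ge0.$$
The maximum is attained by taking links in order of non-increasing utilisation. So $S_Y$ is non-decreasing and concave, $S_Y(0)=0$, and $S_Y(1)$ is the largest utilisation. The following facts are standard [11].

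**Lemma 1.**

1. $S_{X+Y}\le S_X+S_Y$, *and* $S_Y(z)\le\min\big(z\max_eY_e/k_e,\ \sum_eY_e\big)$.
2. *If $S_X\le\alpha S_Y$, then $x$ $\alpha$-dominates $y$.*

*Proof.* Part 1 is immediate from the definition. For $\ell\ge0$ we have
$$\sum_e(Y_e-\ell k_e)^+=\max_{z\ge0}\,(S_Y(z)-\ell z),$$
so (1) holds for $C(U)=(U-\ell)^+$. On any finite set of utilisations, a link cost function agrees with a non-negative combination of these functions. This proves part 2. ∎

The next lemma describes a flow by a subset of a short interval of integers, at the price of one factor $a$. For $a\ge2$, write $T_a=\lceil\log_aW\rceil$ and $K_a=\lceil\log_an\rceil$.

**Lemma 2.** *Let $y$ have largest utilisation 1. There are integers $0=i_0<i_1<\dots<i_J\le T_a$ and a* height *$j(e)\in\{0,\dots,J\}$ for each link such that, with $v_j=a^{\,j-i_j}$:*

1. *links of height $j$ have utilisation at most $v_j$;*
2. *links of height $j$ have total load at most $a^j$;*
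3. *$\min(v_jz,a^j)\le aS_Y(z)$ for all $z\ge0$ and $0\le j\le J$.*

*Moreover $1=v_0\ge v_1\ge\dots\ge v_J$.*

*Proof.* Write $S=S_Y$. Order the links by non-increasing utilisation, and let $z(e)\ge1$ be the total capacity of the links up to and including $e$. Then $S(z(e))$ is their total load, and $u(y,e)\le S(z(e))/z(e)$.

Let $j(e)$ be the least $j\ge0$ with $S(z(e))\le a^j$. This gives part 2. Let $J$ be the largest height. For $0\le j\le J$, let $i_j$ be the least integer $i\ge0$ with $S(a^i)>a^{j-1}$. Since $S(a^{T_a})$ is the total load, $i_j$ exists and is at most $T_a$.

As $S(1)=1$, we have $i_0=0$ and $i_j\ge1$ for $j\ge1$. By concavity, $S(a^{i_j})\le aS(a^{i_j-1})\le a^j$ for $j\ge1$, and also $S(a^{i_0})=a^0$. Hence $i_{j+1}>i_j$, and the $v_j$ are non-increasing.

Part 1 is clear for $j=0$. If $e$ has height $j\ge1$, then $S(z(e))>a^{j-1}\ge S(a^{i_j-1})$, so $z(e)>a^{i_j-1}$. Since $S(z)/z$ is non-increasing,
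$$u(y,e)\le S(a^{i_j-1})/a^{i_j-1}\le v_j.$$
Finally, concavity and monotonicity give
$$S(z)\ge S(a^{i_j})\min(z/a^{i_j},1)\ge a^{j-1}\min(z/a^{i_j},1),$$
which is part 3. ∎

For path menus we sample from Theorem A. The idea, and a result of this kind, are due to [13]. We prove the form that we need.

**Lemma 3.** *Let an undirected graph have at most $Z\ge2$ nodes and positive integer capacities of sum at most $Z$, and let $1\le h\le Z$. Call a set $Q$ of pairs* feasible *if one unit can be routed for each of them, within the capacities, on paths of at most $h$ links. There are lists of $O(\log Z)$ paths per pair, each of at most $\rho h$ links, with the following property. For every feasible $Q$, one listed path can be chosen for each pair of $Q$ so that every link $e$ lies on $O(\rho\log^2Z)\,k_e$ chosen paths.*

*Proof.* Split each link $e$ into $k_e$ parallel *strands*. For each pair on which $R$ is defined, sample $g=\lceil4\log Z\rceil+2$ paths independently from $R$, choosing strands uniformly. A set $F$ of strands *blocks* $Q$ if it meets every sampled path of every pair in $Q$.

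Fix a feasible $Q$ of size $\sigma\ge1$ and a set $F$ with $|F|\le\sigma/(2\rho)$. For each pair in $Q$, consider the probability that one sample meets $F$. By Theorem A these probabilities sum to at most $\rho|F|\le\sigma/2$. By the inequality of arithmetic and geometric means, $F$ blocks $Q$ with probability at most $2^{-g\sigma}$. There are at most $Z^{4\sigma}$ choices of $(Q,F)$, and $\sum_{\sigma\ge1}Z^{4\sigma}2^{-g\sigma}<1$. We may therefore fix the samples so that
$$|Q|\le2\rho|F|\quad\text{whenever $Q$ is feasible and $F$ blocks $Q$.}\tag{2}$$

Now fix a feasible $Q$ and non-negative strand weights $w$ of sum 1. For $\theta>0$, let $Q_\theta$ consist of the pairs of $Q$ all of whose listed paths have weight at least $\theta$. Put $\Lambda=\ln(4gZ^2)$, and place each strand $\omega$ in $F$ independently with probability $\min(1,\Lambda w_\omega/\theta)$.

A path of weight at least $\theta$ is missed with probability at most $e^{-\Lambda}$, so $F$ blocks $Q_\theta$ with probability at least $3/4$. Also $|F|\le2\Lambda/\theta$ with probability at least $1/2$. Since $Q_\theta$ is feasible, (2) gives $|Q_\theta|\le4\rho\Lambda/\theta$.

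Give each pair of $Q$ the weight of its lightest listed path. The $i$-th largest of these weights is then at most $4\rho\Lambda/i$, so they sum to at most $4\rho\Lambda(1+2\ln Z)$. This holds for every $w$. By the minimax theorem, the pairs can be given distributions on their lists under which every strand has expected load $O(\rho\log^2Z)$. Choose from these distributions independently and apply the Chernoff bound to the at most $Z$ strands. ∎

## 4 The result

Let $H(p)=-p\log p-(1-p)\log(1-p)$. Put $\mu=\min(n,\sqrt W)$, and recall that $T=\log W/\log\alpha$ and $K=\log\mu/\log\alpha$. Thus $K\le T/2$.

**Theorem 1.** *Let $n,W,\alpha$ vary so that $\log\alpha/\log\log W\to\infty$ and $K\to\infty$. Then*
$$(1-o(1))\,T\,H(K/T)\ \le\ \log q(n,W,\alpha)\ \le\ (1+o(1))\,T\,H(K/T)+O(\log\log W),$$
*and the same bounds hold for $q_{\rm path}$. The menus in the upper bound contain, for each $y$, one flow that $\alpha$-dominates $y$. The lower bound holds for a single pair with a known demand in a series-parallel network.*

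We derive the theorem from two bounds that hold without any limit being taken.

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. Let $a$ be a power of two with $2\le a\le W$. Every network has a menu of size at most*
$$c_0\log^3W\cdot\sum_{r\le K_a}\binom{T_a}{r}$$
*such that, for every flow $y$, some flow $x$ with the same demand follows the menu and satisfies $S_X\le c_0\,a\log^{14}W\cdot S_Y$. The same holds for path menus and single-path flows.*

*Proof. The menu.* A *type* is a sequence of integers $\tau=(0=d_0<d_1<\dots<d_r\le T_a)$ with $r\le K_a$. The number of types is the sum in the statement.

For each type, form a graph $G_\tau$ by replacing every link $e$ with $r+1$ internally disjoint paths, called *lanes*. For $0\le j\le r$, lane $j$ has $a^{K_a-j}$ links, each of capacity $k_ea^{\,j-d_j}$. The size of $G_\tau$, its capacities and their inverses are all at most $W^{O(1)}$.

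For every $h=2^ia^{K_a}$ with $0\le i\le\lceil\log n\rceil$, let $R_{\tau,h}$ be the routing of $G_\tau$ given by Theorem A, with $\rho=O(\log^7W)$. A simple path in $G_\tau$ between nodes of $G$ traverses whole lanes, so it projects to a simple path in $G$. The options of $(s,t)$ are the projections of the flows $R_{\tau,h}(s,t)$ that are defined.

*Lifting a flow.* Let $y\ne0$ be given. Scale it to have largest utilisation 1 and apply Lemma 2. Give each path the *price* $\pi(P)=\sum_{e\in P}a^{-j(e)}$. By Lemma 2(2),
$$\sum_Py_P\,\pi(P)=\sum_eY_e\,a^{-j(e)}\le T_a+1.\tag{3}$$

Let $P$ be a path used by $y$, and let $\gamma$ be the least height of its links. Define the type $\tau(\gamma)$ by
$$r=\min(K_a,J-\gamma),\qquad d_j=i_{\gamma+j}-i_\gamma\quad(0\le j\le r).$$
In $G_{\tau(\gamma)}$, lane $j$ of $e$ has capacity $k_ev_{\gamma+j}/v_\gamma$. Lift $P$ to a path $\hat P$ that uses lane $\min(j(e)-\gamma,\,r)$ of each $e\in P$.

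If $j(e)-\gamma>r$, then $r=K_a$ and this lane has one link. Also $\pi(P)\ge a^{-\gamma}$ and $n\le a^{K_a}$. The number of links of $\hat P$ therefore satisfies
$$|\hat P|\le a^{K_a+\gamma}\pi(P)+n\le2a^{K_a+\gamma}\pi(P),\qquad a^{K_a}\le|\hat P|\le na^{K_a}.$$
Let $h$ be the least of the hop bounds above with $h\ge|\hat P|$. Then $h\le4a^{K_a+\gamma}\pi(P)$.

Divide the paths of $y$ into *groups* according to $(\gamma,h)$. If a group carries a total amount $\Delta$, then (3) gives
$$h\Delta\le4(T_a+1)\,a^{K_a+\gamma}.\tag{4}$$
If the group uses lane $j$ of $e$, then $\gamma+j\le j(e)$. By Lemma 2 the load on that lane is at most $Y_e\le k_ev_{j(e)}\le k_ev_{\gamma+j}$. So the lifted group has utilisations at most $v_\gamma$ in $G_{\tau(\gamma)}$, on paths of at most $h$ links.

*Rerouting.* Route the demand of the group by $R_{\tau(\gamma),h}$, and let $X^j_e$ be the resulting load on lane $j$ of $e$. Theorem A gives
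$$X^j_e\le\rho\,k_ev_{\gamma+j},\qquad a^{K_a-j}\sum_eX^j_e\le\rho\,h\Delta.\tag{5}$$
By (4), $\sum_eX^j_e\le4\rho(T_a+1)a^{\gamma+j}$. Regard $X^j$ as a load vector on $G$. Lemmas 1(1) and 2(3) give
$$S_{X^j}(z)\le4\rho(T_a+1)\min(v_{\gamma+j}z,\ a^{\gamma+j})\le4\rho(T_a+1)\,a\,S_Y(z).$$

Let $x$ be the sum of the projected flows of all groups. It has the demand of $y$ and follows the menu. Its load vector is a sum of $O(\log^3W)$ vectors $X^j$, one for each $(\gamma,h,j)$. Hence $S_X\le O(a\log^{11}W)\,S_Y$.

*Single paths.* For each type $\tau$ and each power of two $\nu\in[W^{-3},2n^3]$, replace every capacity $k$ of $G_\tau$ by $\lfloor\nu k\rfloor$ and delete the links whose capacity becomes zero. For each hop bound $h$, take the lists of Lemma 3 in this graph and project them to $G$. Add one arbitrary path for each pair. This gives $O(\log^3W)$ paths per pair and type.

Let $y$ be single-path and scaled as before. Send the pairs with $D(s,t)<n^{-3}$ on any listed path. Together they produce utilisations at most 1 and total load at most 1, so their profile is at most $\min(z,1)\le S_Y(z)$.

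Every other pair has $D(s,t)\le W$. Refine the groups according to the power of two $d$ with $d\le D(s,t)<2d$, which takes $O(\log W)$ values. For a refined group put $\nu=v_\gamma/d$. This is one of the chosen powers of two, because $W^{-2}\le v_\gamma\le1$.

A link of capacity $k$ in $G_{\tau(\gamma)}$ lies on at most $\lfloor\nu k\rfloor$ lifted paths of the group. So the group is feasible in the sense of Lemma 3. The paths chosen by that lemma satisfy (5) with $\rho$ replaced by $O(\rho\log^2W)$. The same summation now gives $S_X\le O(a\log^{14}W)\,S_Y$. ∎

For the lower bound we build a network in which every path from $s$ to $t$ is essential for some objective.

**Proposition 2.** *Let $\alpha\ge1$. Let $\mathcal A$ be a set of $A$ non-decreasing sequences in $\{0,\dots,\xi\}^\kappa$, all with the same sum. Let $B,b,c$ be positive integers with $b>8\alpha B\kappa$ and $c\ge4\alpha BA$. There is a series-parallel network with at most $2Ab^{B\kappa}$ nodes and total capacity at most $2Ab^{B\kappa}c^{B\xi}$ in which every $\alpha$-universal menu or path menu has size at least $A^B$. Only the unit demand between two fixed nodes is needed.*

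*Proof.* Join $s$ to $t$ by $B$ *blocks* in series. Block $\beta\in\{0,\dots,B-1\}$ consists of $A$ parallel *branches*, one for each $\sigma\in\mathcal A$. A branch is a path made of $\kappa$ *segments*. Its $i$-th segment has *level* $j=\beta\kappa+i$ and consists of $b^j$ links of capacity $c^{\,\beta\xi+\sigma_i}$. The number of links is $A\sum_{j=1}^{B\kappa}b^j<2Ab^{B\kappa}$, which gives the size bounds.

There are $A^B$ simple paths from $s$ to $t$. Fix one of them, $P$, and let $c^{m_j}$ be the capacity of its links at level $j$. Then $m_1\le\dots\le m_{B\kappa}$. Define the link cost function
$$C_P(U)=\sum_{j=1}^{B\kappa}b^{1-j}\,(U-c^{-m_j})^+.$$

Let $y$ send one unit along $P$. At level $j$ the utilisation is $c^{-m_j}$, so only terms with index greater than $j$ contribute, and $C_P(c^{-m_j})\le2b^{-j}c^{-m_j}$. Each segment of $P$ thus costs at most 2, and $f^{C_P}(y)\le2B\kappa$. A universal menu must therefore admit a unit flow $x$ from $s$ to $t$ with
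$$f^{C_P}(x/\alpha)\le2B\kappa.\tag{6}$$

Call a branch *wrong* if it is not on $P$. The sequences in $\mathcal A$ are distinct and have equal sums. Hence a wrong branch has a segment, at some level $j$, whose capacity is at most $c^{m_j-1}$. If $x$ sends $\theta$ through this branch, the $j$-th term of $C_P$ shows that the segment contributes at least
$$b^j\,b^{1-j}\,(\theta/\alpha-1/c)=b\,(\theta/\alpha-1/c)$$
to the left side of (6). Let $\Theta$ be the sum of $\theta$ over all wrong branches. There are at most $BA$ of them, so (6) gives
$$\Theta\le\alpha\Big(\frac{2B\kappa}{b}+\frac{BA}{c}\Big)<\frac12.$$

The quantity $\Theta$ is linear in $x$, and $x$ is a convex combination of options. So some option has $\Theta<1/2$, and that option sends more than half of its flow along $P$ itself. No option does this for two different paths. Hence there are at least $A^B$ options. ∎

*Proof of Theorem 1.* For the upper bound, let $a$ be the largest power of two with $c_0a\log^{14}W\le\alpha$. Then $\log a=(1-o(1))\log\alpha$, so $T_a=(1+o(1))T$. Also
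$$\eta:=\min(K_a/T_a,\,1/2)\le(1+o(1))K/T.$$
The sum in Proposition 1 is at most $2^{T_aH(\eta)}$. Since $H$ is increasing on $[0,1/2]$, concave, and zero at 0, we have $H(\eta)\le(1+o(1))H(K/T)$. Proposition 1 and Lemma 1(2) give the upper bound and the domination statement.

For the lower bound, put $\varrho=T/K\ge2$ and
$$\kappa=\Big\lfloor\min\big(K,\ \log\alpha/\log\log W\big)^{1/2}\Big\rfloor,\qquad\xi=\lfloor\kappa(\varrho-1)\rfloor.$$
Then $\kappa\to\infty$, $\xi\ge\kappa$ and $\kappa+\xi\le\kappa\varrho\le T\le\log W$.

There are $\binom{\kappa+\xi}{\kappa}$ non-decreasing sequences in $\{0,\dots,\xi\}^\kappa$, and their sums take at most $\kappa\xi+1$ values. Let $\mathcal A$ be a largest class with a common sum. Then $\log A\le\kappa\log\log W=o(\log\alpha)$. Set
$$b=c=\lceil9\alpha KA\rceil,\qquad B=\big\lfloor(\log_b\mu-1)/\kappa\big\rfloor.$$
We have $\log b=(1+o(1))\log\alpha$, so $(1-o(1))K\le B\kappa\le K$. The hypotheses of Proposition 2 hold.

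As $2A\le b$, the network has at most $b^{B\kappa+1}\le\mu\le n$ nodes. Its total capacity is at most $b^{B(\kappa+\xi)+1}\le W$, because
$$B(\kappa+\xi)+1\le\varrho(\log_b\mu-1)+1\le\varrho\log_b\mu=\log_bW.$$

It remains to estimate $A^B$. Let $\psi(w)=wH(1/w)$. For $w\ge2$ we have $\psi(w)\ge\max(2,\log w)$ and $0\le\psi'(w)=\log\frac{w}{w-1}\le1$. The number $(\kappa+\xi)/\kappa$ is at least 2 and lies within $1/\kappa$ of $\varrho$. The entropy estimate for binomial coefficients therefore gives
$$\log A\ \ge\ \kappa\,\psi\Big(\frac{\kappa+\xi}{\kappa}\Big)-O(\log(\kappa\varrho))\ \ge\ (1-o(1))\,\kappa\,\psi(\varrho).$$
Hence $\log A^B\ge(1-o(1))K\psi(\varrho)=(1-o(1))\,T\,H(K/T)$. ∎

For unit capacities the answer is simpler, and it can be stated with the usual competitive ratio for norms.

**Corollary 1.** *Consider menus in simple networks with at most $W$ links, all of capacity 1.*

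1. *If $(\log W)^{\omega(1)}\le\alpha\le W^{o(1/\log\log W)}$, the worst-case size of a smallest $\alpha$-universal menu is $2^{(1+o(1))\log W/\log\alpha}$.*
2. *The least $M$ such that every such network has an $M$-universal menu of size at most $M$ is $2^{(1+o(1))\sqrt{\log W}}$.*

*Both statements remain true if (1) is replaced by $\|X\|\le\alpha\|Y\|$, with $\|\cdot\|$ ranging over all monotone symmetric norms.*

*Proof.* For the upper bound in part 1, take $n=W+1$ in Theorem 1, so that $H(K/T)=1$. With unit capacities, $S_X\le\alpha S_Y$ is weak majorisation, which implies the inequality for every monotone symmetric norm [11].

For the lower bound, take the network of Theorem 1 for total capacity $\lfloor W/2\rfloor$ and no restriction on the number of nodes. Replace each link of capacity $k$ by $k$ parallel paths of two unit links. By convexity, a flow in the new network costs at least twice as much as its projection to the old one, with equality if it is spread evenly. So the path $P$, spread evenly, costs at most $4B\kappa$. Any $x$ with $f^{C_P}(x/\alpha)\le4B\kappa$ projects to a flow satisfying (6), and the proof of Proposition 2 applies. For norms, use
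$$\|Y\|=\inf\Big\{\theta>0:\sum_eC_P(Y_e/\theta)\le4B\kappa\Big\}.$$
The spread path has norm at most 1, and $\|X\|\le\alpha$ implies $f^{C_P}(x/\alpha)\le4B\kappa$.

Part 2 follows by taking $\log\alpha=(1\pm\epsilon)\sqrt{\log W}$ in part 1. ∎

**Corollary 2.** *For large $W$ and $n$, the following hold.*

1. *If $1\le\alpha\le W^{1/5}$, some unit-capacity network with at most $W$ links needs $\alpha$-universal menus of size $W^{\Omega(1/\log(\alpha\log W))}$.*
2. *If $1\le\alpha\le n^{1/5}$, some network with at most $n$ nodes and unrestricted integer capacities needs $\alpha$-universal menus of size $n^{\Omega(\log n/\log(\alpha\log n))}$.*

*Proof.* Use Proposition 2 with $\kappa=2$. For part 1, take $\xi=2$, $\mathcal A=\{(0,2),(1,1)\}$, $b=c=\lceil17\alpha\log W\rceil$, and the largest $B$ with $8b^{4B}\le W$. Pass to unit capacities as in Corollary 1.

For part 2, take $A=\lfloor\sqrt n/2\rfloor$, $\xi=2(A-1)$ and $\mathcal A=\{(i,\xi-i):0\le i<A\}$. Let $b=\lceil17\alpha\log n\rceil$, let $B$ be largest with $b^{2B}\le\sqrt n$, and let $c=\lceil4\alpha BA\rceil$. ∎

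## 5 Objectives with few breakpoints

The objectives in Proposition 2 need many breakpoints. We now show that the objectives of [1] and [4] are much easier to serve. We start with one known objective, in which every link may have its own cost function. Representing the pieces of a convex cost by parallel links is classical.

**Theorem 2.** *Let $Z\ge W$. Give each link a convex piecewise linear function $\Phi_e$ with $\Phi_e(0)=0$, slopes in $[1,Z]$ and breakpoints in $[1/Z,Z]$. There are a menu of size $O(\log Z)$ and a number $\alpha=O(\log^9Z)$ such that, for every flow $y$, some flow $x$ with the same demand follows the menu and satisfies*
$$\sum_e\Phi_e(X_e/\alpha)\le\sum_e\Phi_e(Y_e).$$

*Proof.* Let $J=\lceil\log Z\rceil$. For $0\le j\le J$, let $(0,c_{e,j})$ be the maximal interval on which the slope of $\Phi_e$ is at most $2^j$. Then $c_{e,j}$ is $0$, $\infty$ or a breakpoint, and $c_{e,J}=\infty$.

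Replace $e$ by one lane of $2^j$ links for each $j$ with $c_{e,j}>0$. If $c_{e,j}<\infty$, call the lane *narrow* and give it capacity $2c_{e,j}$. Otherwise call it *wide* and give it capacity $2Z^2$.

The menu contains the projections of the routings of Theorem A in this graph, for the $\Gamma=O(\log Z)$ powers of two $h\le2^{J+1}n$. It also contains, for each pair, the projection of a shortest path that uses only wide lanes.

Given $y$, put all the load of $e$ on the lane with the least $j$ such that $Y_e\le2c_{e,j}$. If $j\ge1$, the slope of $\Phi_e$ exceeds $2^{j-1}$ on $(Y_e/2,Y_e)$. If $j=0$, it is at least 1. In both cases $2^jY_e\le4\Phi_e(Y_e)$, so the lifted flow has total load at most $4\sum_e\Phi_e(Y_e)$.

Move each lifted path that uses only wide lanes to the listed shortest path. Every other lifted path crosses a narrow lane, so these paths carry at most $2Z|E|\le2Z^2$ in total. They therefore respect all capacities. Group them by the least power of two $h$ that bounds their length, and reroute each group by Theorem A. The resulting lane loads $X_{e,j}$ satisfy
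$$X_{e,j}\le2\rho\Gamma c_{e,j},\qquad\sum_{e,j}2^jX_{e,j}\le8\rho\sum_e\Phi_e(Y_e).$$

Take $\alpha=8\rho\Gamma(J+1)$. Then $(J+1)X_{e,j}/\alpha\le c_{e,j}$, and convexity gives
$$\Phi_e(X_e/\alpha)\le\frac1{J+1}\sum_j\Phi_e\Big(\frac{(J+1)X_{e,j}}{\alpha}\Big)\le\frac1\alpha\sum_j2^jX_{e,j}.$$
Summing over $e$ completes the proof. ∎

**Corollary 3.** *Fix a partition of the links into $m$ classes, an integer $p\ge1$, and $Z\ge\max(W,4)$. Consider the objectives in which each class has its own piecewise linear link cost function, with slopes in $[1,Z]$ and at most $p$ breakpoints, all in $[1/Z,Z]$. One menu of size $(\log Z)^{O(mp)}$ achieves (1) with $\alpha=O(\log^9Z)$ for all these objectives and all demands.*

*Proof.* Given a cost function $C$, round its breakpoints up and its slopes down to powers of two, and call the result $C'$. Comparing derivatives gives $C(U/2)\le C'(U)\le C(U)$. There are $(\log Z)^{O(mp)}$ rounded objectives. Apply Theorem 2 to each of them, with $\Phi_e(Y)=k_eC'(Y/k_e)$ and $2Z^2$ in place of $Z$. Take the union of the menus and double $\alpha$. ∎

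The case $p=1$ covers the objectives $f^{\mathcal L,\mathcal E,\lambda}$ of [1] for a fixed partition $\mathcal E$, with levels $\ell_i\ge1/Z$ and $\lambda\le Z$. The operator may change the levels and the slope freely in this range without installing a new route.

One might hope to dispense with menus and use a single routing, as is possible for maximum utilisation. A variant of an example in [5] shows that this fails even for one known objective from [1]. Join $s$ and $t$ by a link of capacity 1 and by a path of $h$ links of capacity $h$. Take the cost $C^{\ell,\lambda}$ with $\lambda=h^2$, and suppose that a single option has ratio $\alpha\le h/4$.

For a small demand, (1) forces the option to put at most a fraction $\alpha/h\le1/4$ on the long path. For the demand $\ell h$, the direct link then has load at least $3\ell$ after division by $\alpha$, and so costs at least $2\ell h^2$. The long path would have cost only $\ell h^2$, a contradiction.

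A single routing thus has ratio $\Omega(\sqrt W)$ in this network. By Corollary 3, a short menu brings the ratio down to a polylogarithm for the objectives of [1]. Theorem 1 gives the size of the menu needed when every convex objective is allowed.
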